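# Beating a Parked Agent Is PSPACE-Hard: Limits of Persistent Monitoring in Partitioned Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that moves through a partitioned planar environment and tracks $M$ stable linear targets with Kalman–Bucy filters. If the agent can hover at the best sensing positions, parking at one target achieves a fraction $1/M$ of the optimal reduction in average error. We prove that this fraction is optimal when the state dimension of the targets is part of the input. For each $M\ge2$, in one fixed environment without drift, it is PSPACE-hard to tell whether some loop removes almost all of the error or no loop removes noticeably more than a fraction $1/M$. If the drift may exceed the control bound by any margin, a single target in five rectangles yields a gap from almost all to almost none. Without complexity assumptions, we construct targets of size polynomial in $n$ for which beating these thresholds requires $2^n$ visits per loop. In the single-target case it also requires a switching segment that is not time-optimal.

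## I. Introduction

Persistent Monitoring (PM) asks a mobile agent to maintain accurate estimates of evolving targets over an unbounded horizon. A common model gives each target a linear stochastic state, which the agent measures when it is nearby [2], [3]. Hall, Cassandras, and Andersson [1] placed this model in an environment whose regions have different drifts, such as winds or currents. Their planner computes time-optimal paths between the targets, solves a Traveling Salesperson Problem (TSP), and then tunes the time spent at each target. It has a convergence guarantee for the travel times, but no guarantee for the estimation error. We ask which worst-case guarantee is possible.

The drift suggests where to look. If it is stronger than the control, the agent cannot remain at a target. Even a single target then poses a decision, namely when to come back. In [1, Sec. III] it is argued that the agent should travel between visits as fast as possible. We show that this timing decision alone is PSPACE-hard. The same construction gives a sharp bound for several targets without drift.

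Timing is tractable when switching between targets is instantaneous, since a convex program then gives the optimal cost [4]. Periodic schedules approximate the optimum in discrete time [5], and deliberate waiting is known to help in age-of-information problems [6]. The closest lower bounds are of two kinds. Ho and Ouaknine [7] proved that cyclic routing with revisit deadlines is PSPACE-complete and can require exponential periods, and pinwheel scheduling was recently shown to be PSPACE-complete [8]. These results use a growing number of targets or tasks. Ye et al. [9] ruled out constant-factor approximation, unless P = NP, for choosing a subset of sensors for a Kalman filter. Here the geometry and the number of targets are fixed, and each target has just one measurement matrix. We borrow the use of periodic satisfiability [10] from [7], and the idea of masking one state by a disturbance that other measurements must cancel from [9].

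For stable targets whose dimension is part of the input, we establish:

- PSPACE-hardness of improving on the parking ratio $1/M$, for every fixed $M\ge2$ and zero drift.
- PSPACE-hardness of achieving any positive constant ratio for one target, once the drift may exceed the control bound.
- unconditional examples in which short visiting sequences fail and, under strong drift, time-optimal switching fails.

Sec. II gives the model and Sec. III states the results. Sec. IV constructs the targets, Sec. V encodes a formula in the visiting times, and Sec. VI combines the two. Sec. VII lists open questions.

## II. Problem Formulation

We use the model of [1]. The mission space is partitioned into convex polygons, and the agent obeys
$$\dot a=f(a)+u,\qquad \|u\|_2\le1 .$$
Trajectories are absolutely continuous and spend zero time on region boundaries. Target $i$ lies in its own region $S_i$ and has state and measurement
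$$\dot\phi_i=A_i\phi_i+\omega_i,\qquad z_i=\gamma_i(a)H_i\phi_i+\nu_i .$$
The noises are independent, white, and Gaussian, with intensities $Q_i,R_i\succ0$. The sensing function $\gamma_i$ takes values in $[0,1]$ and vanishes outside $S_i$. Throughout, $A_i$ is Hurwitz and $(A_i,H_i)$ is observable.

A *loop* is a periodic trajectory, with period $T$. A *visit* is a maximal time interval of positive length spent in a target region, and $K$ is the number of visits per period. The pieces between visits are the *switching segments*. A loop need not visit every target.

With $G_i=\gamma_i^2(a)H_i^\top R_i^{-1}H_i$, the equation
$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i^\top+Q_i-\Omega_iG_i\Omega_i$$
has a unique periodic positive semidefinite solution [11]. It is the error covariance of the stationary process $\phi_i$ given all past measurements. It satisfies $\Omega_i\preceq\Sigma_i$, where $\Sigma_i$ is the stationary covariance of $\phi_i$. Define
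$$J=\frac1T\int_0^T\sum_{i=1}^M\operatorname{tr}\Omega_i\,dt,\qquad J_0=\sum_{i=1}^M\operatorname{tr}\Sigma_i,\qquad g=1-\frac J{J_0}.$$
Thus $J$ is the cost of [1], and the *gain* $g\in[0,1]$ is the fraction of the error that the loop removes. Let $g^*$ be its supremum over all loops.

We use two kinds of environment, each with a threshold $\theta$.

*1) The Corridor* ($M\ge2$, $\theta=1/M$): The mission space is $[4,4M+1]\times[0,1]$ and $f=0$. The regions are the squares $S_i=[4i,4i+1]\times[0,1]$ and the rectangles between them. Each $\gamma_i$ equals one at the center of $S_i$.

*2) The River* ($M=1$, $\theta=0$): Fix any $v\in(1,2]$ and let $\ell=2(v-1)$. The mission space is $[-1,3]\times[0,48]$. The drift is $(v,0)$ in $S_1=[0,\ell]\times[0,1]$ and in $[0,\ell]\times[1,47]$. It is zero in the bridge $[0,\ell]\times[47,48]$ and in the two rectangular banks. We require $\gamma_1=1$ on $[\ell/4,3\ell/4]\times\{1/2\}$.

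The sensing functions are otherwise arbitrary and may be smooth. The environment is fixed, and the input consists of the rational matrices $A_i,Q_i,H_i,R_i$.

## III. Limits of Global Planning

We begin with the guarantee that requires no motion.

**Proposition 1.** *Suppose each $\gamma_i$ attains its maximum at an interior point of $S_i$ where $\|f\|_2\le1$. Then parking at one of these $M$ points has gain at least $g^*/M$.*

*Proof.* By monotonicity of the Riccati equation in $G_i$, no loop reduces the error of target $i$ more than parking at its point does. Hence $g^*$ is at most the sum of the $M$ parking gains. ∎

In particular, parking is optimal for one target at which the agent can hover. Our main result shows that neither the ratio nor the hovering assumption can be improved.

**Theorem 1.** *Fix a corridor or a river, and $\varepsilon\in(0,1/4)$. It is PSPACE-hard to distinguish target models with*
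$$g^*\ge1-\varepsilon\qquad\text{from those with}\qquad g^*\le\theta+\varepsilon .$$
*The problem remains NP-hard if the norms of $A_i,H_i,Q_i^{\pm1},R_i^{\pm1}$ and the time constants of $A_i$ are bounded by a polynomial in the total state dimension.*

**Theorem 2.** *Fix a corridor or a river. For every $n\ge1$ and $\varepsilon\in(0,1/4)$ there are target models, of size polynomial in $n$ and $\log(1/\varepsilon)$, such that $g^*\ge1-\varepsilon$ and*

*(i) every loop with $K<2^n$ or $T<2^n$ has $g\le\theta+\varepsilon$;*

*(ii) in the river, every loop whose switching segments are all time-optimal has $g\le\varepsilon$.*

Both theorems are proved in Sec. VI.

**Remark 1** (Interpretation of the thresholds). Unless P = PSPACE, no polynomial-time algorithm approximates $g^*$ within a constant ratio above $1/M$ in the corridor, or within any positive constant ratio in the river. The reduction is polynomial in $\log(1/\varepsilon)$. Taking $\varepsilon$ exponentially small therefore also excludes approximating $\inf J$ within a factor $2^{(\text{input size})^c}$, for some $c>0$ depending on the environment.

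**Remark 2** (Interpretation for the decomposition of [1]). Theorem 2 allows arbitrary monitoring trajectories, durations, and switching points. Optimizing the switching points, as proposed in [1], cannot close these gaps. Part (ii) shows that the restriction to time-optimal switching is invalid under strong drift. The convergence theorem for the path planner of [1] is unaffected.

The period in Theorem 2 has the right order, up to the polynomial in the exponent. This follows from a quantitative version of the cut-and-repeat argument of [5], proved in Appendix III.

**Proposition 2.** *Suppose every point can be reached from every other within time $\Delta$, and $\Sigma_i\preceq cQ_i$ for all $i$. For every loop and every $T_1>0$, there is a loop of period at most $T_1+\Delta$ whose gain is smaller by at most $(c+\Delta)/T_1$.*

Both environments have finite $\Delta$. Since $\Sigma_i$ solves a rational linear system, one can take $c=2^{\mathrm{poly}(\text{input size})}$.

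## IV. Targets with Blind Spots

Consider one target, and let $U$ be the set of times at which the agent is in the interior of its region. Let $\mathcal E$ be a family of nonempty subsets of $\{1,\dots,D\}$.

- A loop *covers* $\mathcal E$ if there is a set $X\subseteq\mathbb Z$ such that $\gamma(a(t))=1$ on $[x,x+1]$ for all $x\in X$, and $X$ meets $y+E$ for all $y\in\mathbb Z$ and $E\in\mathcal E$.
- A time $t$ is a *blind spot* for $E\in\mathcal E$ if $U$ misses $(t+j-1,t+j+1)$ for every $j\in E$.
- A *window*, meaning a time interval, is *blind* if it contains $[t-\frac12,t+\frac12]$ for some blind spot $t$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Given $\mathcal E$ and an integer $\rho\ge\max\{2,|\mathcal E|,D\}$, let $\mu=\rho^{-6}$. In time polynomial in $|\mathcal E|$, $D$, and $\log\rho$, one can compute a target such that:*

*(a) $\rho^6/2\le\operatorname{tr}\Sigma\le(1+C_0/\rho)\rho^6/2$.*

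*(b) If the loop covers $\mathcal E$, then $\operatorname{tr}\Omega(t)\le C_0\rho^5$ for all $t$.*

*(c) Divide $(-\infty,t_0]$ into windows of length $W\le\rho$, and let $\mathcal B$ be the union of the blind ones. Then*
$$\operatorname{tr}\Omega(t_0)\ge(1-C_0/\rho)\int_{\mathcal B}e^{-2\mu(t_0-t)}dt .$$

*(d) The dimension is at least $\max\{|\mathcal E|,D\}$, and the norms and time constants listed in Theorem 1 are at most $\rho^{C_0}$.*

The target has a slow signal $s$ that is measured together with a disturbance $r$. Delay lines store the noises driving $r$, and a visit reads line $E$ at the delays $j\in E$. A covering loop can reconstruct $r$ and subtract it. Recurring blind spots let $r$ imitate $s$. We give the construction here and its analysis in Appendix I.

*1) The Delay Kernel:* Set
$$\eta=\rho^{-20},\qquad\lambda=400D\lceil\log_2\rho\rceil,\qquad N=\lambda D,$$
so that $\lambda=O(\rho^2)$ and $N=O(\rho^3)$. Let
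$$\kappa(t)=\frac{\lambda^N(t+D)^{N-1}e^{-\lambda(t+D)}}{(N-1)!}\quad(t\ge-D),$$
and $\kappa(t)=0$ otherwise. This is the density of a centered sum of $N$ independent exponential variables of rate $\lambda$. Therefore
$$\kappa\le\lambda,\qquad\int t^2\kappa\,dt=\frac N{\lambda^2}\le1,\qquad\int_{|t|\ge1/2}\kappa\,dt\le2e^{-N/(16D^2)}\le\eta. \tag{1}$$
The last estimate is the Chernoff bound $2e^{-N\delta^2/4}$ for the relative deviation $\delta=1/(2D)$.

*2) The Delay Lines:* We use a Laguerre network [12]. Let $Z$ be the $N\times N$ lower shift matrix, $\mathbf 1$ the all-ones vector, and $F=-\lambda(I+Z)(I-Z)^{-1}$. Then
$$(\zeta I-F)^{-1}=(I-Z)\sum_{l=0}^{N-1}\frac{(\zeta-\lambda)^l}{(\zeta+\lambda)^{l+1}}Z^l .$$
Since $(I-Z)\mathbf 1$ is the first unit vector, the entries of $e^{Ft}\mathbf 1$ are the Laguerre functions. They are orthogonal on $[0,\infty)$ and have squared norm $1/(2\lambda)$. They span the functions $p(t)e^{-\lambda t}$ with $p$ a polynomial of degree less than $N$. Every nonzero entry of $e^{Ft}$ is one such basis function or a difference of two. Consequently
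$$\int_0^\infty\|e^{Ft}\|_{\mathrm F}^2\,dt\le\frac{N^2}\lambda,\qquad\sup_{\operatorname{Re}\zeta=0}\|(\zeta I-F)^{-1}\mathbf 1\|^2=\frac N{\lambda^2}\le1. \tag{2}$$

For $1\le j\le D$, choose $c_j\in[1,4]$ so that $c_je^{-\lambda(D-j)}$ is an integer power of two. Rational linear algebra then gives, in polynomial time, a row vector $h_j$ with
$$h_je^{Ft}\mathbf 1=c_j\kappa(t-j)\quad(t\ge0),\qquad\|h_j\|^2\le32\lambda^2. \tag{3}$$
The norm bound follows from orthogonality and $\int\kappa^2\le\lambda$.

*3) The Target:* The state is $\phi=(s,r,(x_E)_{E\in\mathcal E})$, with $s,r\in\mathbb R$ and $x_E\in\mathbb R^N$. For independent unit white noises $w_0$ and $w_E$, let
$$\dot s=-\mu s+w_0,\qquad\dot r=-\mu r+\rho^{-1}\sum_Ew_E,\qquad\dot x_E=Fx_E+\mathbf 1w_E. \tag{4}$$
Every coordinate also receives an independent *auxiliary* white noise of intensity $\eta$, so $Q\succeq\eta I$. The measurements are
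$$z_0=\gamma\,(s+\rho^2r)+\nu_0,\qquad z_{E,j}=\gamma\,h_jx_E+\nu_{E,j}\ \ (j\in E),\qquad z_*=\gamma\,\eta\phi+\nu_* .$$
Their independent noises have intensities $\rho^3$, $\mu$, and $I$, respectively.

The only eigenvalues of $A$ are $-\mu$ and $-\lambda$, and $z_*$ gives $H$ full column rank. The target thus satisfies the assumptions of Sec. II. Part (d) follows directly from the formulas.

## V. Encoding a Formula in the Visiting Times

Let $\psi(\alpha,\alpha')$ be a formula in conjunctive normal form, with $\alpha,\alpha'\in\{0,1\}^n$. Its *graph* has vertex set $\{0,1\}^n$ and an edge $\alpha\to\alpha'$ whenever $\psi(\alpha,\alpha')$ holds. Deciding whether this graph has an infinite walk, or equivalently a cycle, is the periodic satisfiability problem. It is PSPACE-complete [10]; see also [7, Sec. 2.4].

**Lemma 2.** *Fix a corridor or a river. Given $\psi$ and $L\ge1$, one can compute, in time polynomial in $|\psi|$ and $\log L$, integers $D=O(n)$ and $W\le8DL$ and families $\mathcal E_1,\dots,\mathcal E_M$ of nonempty subsets of $\{1,\dots,D\}$ with the following properties. Call a window of length $W$* clear *if it is not blind for the target (river), or if there are two targets for which it is not blind (corridor).*

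*(a) If the graph has a cycle, some loop covers $\mathcal E_i$ at target $i$ for every $i$.*

*(b) If a loop has a clear window, the graph has a walk with $L$ edges. If that walk has $d\ge2$ distinct vertices, then $T\ge d$ and $K\ge d/C_1$, where $C_1\ge1$ depends only on the environment.*

*(c) In the river, a loop with a clear window has a switching segment that is not time-optimal.*

We define the families here and prove the lemma in Appendix II.

*1) The Rules:* We write walks as words $(b_l)$ over $\{0,1,\#\}$. With $q=2n+1$, the rules at position $l$ are:

- $b_{l+k}\in\{0,1,\#\}$, for each $0\le k\le q$.
- One of $b_l,\dots,b_{l+n}$ is $\#$.
- $b_l\ne\#$ or $b_{l+k}\ne\#$, for each $1\le k\le n$.
- For each clause of $\psi$: $b_l\ne\#$, or the clause has a true literal under $\alpha_k=b_{l+k}$ and $\alpha'_k=b_{l+n+1+k}$.

Each rule is a disjunction of conditions $b_{l+k}=\beta$, which we denote by $(k,\beta)$. A cycle gives a periodic word $\cdots\#\alpha^0\#\alpha^1\cdots$ obeying all rules.

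Conversely, suppose a word of length $h=(L+3)(n+1)$ obeys the rules at every position followed by at least $q$ letters. Its first $\#$ is among the first $n+1$ letters, and the next $L$ markers follow at spacing exactly $n+1$. The word therefore contains $\#\alpha^0\cdots\#\alpha^L$ for a walk $\alpha^0\to\dots\to\alpha^L$.

*2) The Layout:* One letter occupies $P$ slots of duration $\Lambda$. Each target has a set $\Xi_i\subseteq\{0,\dots,P-1\}$ of synchronization slots, and letters are represented by offsets $o_\beta$. The timing tolerance is $\sigma$ slots.

In the river, take
$$\Lambda=1,\quad P=250,\quad\sigma=3,\quad\Xi_1=\{0\},\quad(o_0,o_1,o_\#)=(100,110,120).$$

In the corridor, take $\Lambda=4M$ and $\sigma=1$. Give each pair $i<j$ and each letter $\beta$ its own offset $o^{ij}_\beta$, using the first $3\binom M2$ numbers of $2,6,10,\dots$. The *triples* $o^{ij}_\beta+\{-1,0,1\}$ lie in $[1,6M^2-2]$. The sets $\Xi_i$ come from the following claim.

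**Claim 1.** *For some multiple $P>6M^2$ of three, the blocks $\{3x,3x+1\}\subseteq[6M^2,P)$ can be distributed among $\Xi_1,\dots,\Xi_M$ so that, for all $i\ne j$, the set $\Xi_i-\Xi_j$ contains every residue modulo $P$ other than $0,\pm1$.*

*Proof.* Assign the blocks independently and uniformly. Write such a residue as $3d+e$ with $|e|\le1$, so that $d\not\equiv0\pmod{P/3}$. Blocks $x+d$ and $x$ contain points with this difference. The permutation $x\mapsto x+d$ of $\mathbb Z_{P/3}$ has no fixed point, so it provides at least $P/9$ disjoint pairs. At least $P/9-6M^2$ of them consist of assigned blocks. The total failure probability is at most $M^2P(1-M^{-2})^{P/9-6M^2}$, which is less than one for large $P$. ∎

In both environments the layout is independent of $\psi$, and $P>4\sigma$.

*3) The Tests:* A set $Y\subseteq\mathbb Z$ *passes test $i$ at $y$* if:

- **(T1)** $y+kP+\Xi_i\subseteq Y$ for $0\le k\le q+1$.
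- **(T2)** Every rule has a condition $(k,\beta)$ with $y+kP+o_\beta\in Y$. In the corridor this is required with $o=o^{ij}$ for each $j>i$.
- **(T3)** In the corridor, for each $j<i$, at least two of the three triples $y+o^{ji}_\beta+\{-1,0,1\}$ lie in $Y$.

Passing is equivalent to meeting $y+C$ for every $C$ in a family $\mathcal C_i$ of $O(n+|\psi|)$ nonempty subsets of $\{0,\dots,(q+2)P\}$. For (T3), use all pairs of points from two different triples. Set
$$\mathcal E_i=\Big\{\Lambda\cdot\bigcup_{\tau=1}^P(\tau+C_\tau):\ C_1,\dots,C_P\in\mathcal C_i\Big\},\qquad D=\Lambda P(q+3),\qquad W=4\Lambda Ph .$$
These families have polynomial size because $P$ is constant. By distributivity,
$$Y\text{ meets }y+E/\Lambda\text{ for all }E\in\mathcal E_i\iff Y\text{ passes test }i\text{ at one of }y+1,\dots,y+P. \tag{5}$$

## VI. Bounding the Average Steady-State Cost

Given $\psi$, $L$, and $\varepsilon$, take the families of Lemma 2. Build each target by Lemma 1 with the common parameter
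$$\rho=\max\{2,\ D,\ W,\ \max_i|\mathcal E_i|,\ \lceil2C_0/\varepsilon\rceil\}.$$
This takes time polynomial in $|\psi|$, $\log L$, and $\log(1/\varepsilon)$.

If the graph has a cycle, the covering loop has $J\le MC_0\rho^5$, while $J_0\ge M\rho^6/2$. Hence
$$\text{the graph has a cycle}\ \Longrightarrow\ g^*\ge1-\varepsilon. \tag{6}$$

If a loop has no clear window, every window of length $W$ is blind for at least $M(1-\theta)$ targets. Summing Lemma 1(c) over the targets gives, at every time $t_0$,
$$\sum_i\operatorname{tr}\Omega_i(t_0)\ge(1-C_0/\rho)\,M(1-\theta)\,\rho^6/2 .$$
With Lemma 1(a), this yields
$$\text{the loop has no clear window}\ \Longrightarrow\ g\le\theta+2C_0/\rho\le\theta+\varepsilon. \tag{7}$$

*Proof of Theorem 1.* Take $L=2^n$. If the graph has a cycle, (6) applies. Otherwise it has no walk with $L$ edges, so by Lemma 2(b) the bound (7) applies to every loop. This is a reduction from periodic satisfiability.

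For the second statement, let $\psi$ be an ordinary satisfiability instance in $\alpha$ alone and take $L=1$. The graph has a self-loop if $\psi$ is satisfiable and no edge otherwise. Since $W\le8D$ and $\varepsilon$ is fixed, Lemma 1(d) bounds $\rho$ by a constant times the total dimension and gives the stated polynomial bounds. ∎

*Proof of Theorem 2.* Let $n'=n+\lceil\log_2C_1\rceil$ and $L=2^{n'}$. Let $\psi$ express the binary counter
$$\alpha'_k=\alpha_k\oplus(\alpha_1\wedge\dots\wedge\alpha_{k-1}),\qquad1\le k\le n',$$
which takes $O(n'^2)$ clauses. Its graph is a single cycle through all vertices, so (6) applies. Every walk with $L$ edges has $2^{n'}$ distinct vertices. By Lemma 2(b) and (c), the loops in (i) and (ii) have no clear window, and (7) finishes the proof. ∎

## VII. Conclusion and Future Work

For stable targets of unrestricted dimension, we determined the best constant ratio to which the optimal error reduction can be approximated in polynomial time, assuming P ≠ PSPACE. It is $1/M$ if the agent can hover at the best sensing positions. Under strong drift no positive ratio is possible, even for one target. These limits hold in fixed environments where path planning is elementary.

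The examples are worst-case constructions. They have many states and outputs, and the polynomials have large degree. The complexity for targets of bounded dimension, or with scalar measurements, is not settled here. It would also be useful to find conditions on the targets under which time-optimal switching loses only a bounded factor.

## Appendix I: Proof of Lemma 1

All implied constants are absolute. We write $\|\cdot\|$ for the $L^2$ norm in time and "rms" for the root mean square of a random variable. Fix $t_0$, and let $e(t)=e^{-\mu(t_0-t)}$ for $t\le t_0$ and $e(t)=0$ afterwards.

The variance of $s$ is $(1+\eta)/(2\mu)$. That of $r$ is $(|\mathcal E|\rho^{-2}+\eta)/(2\mu)=O(\rho^5)$. By (2), each $x_E$ has total variance at most $N/(2\lambda)+\eta N^2/\lambda=O(\rho)$. The coordinates other than $s$ thus contribute $O(\rho^5)$, which proves (a). Parts (b) and (c) follow from the next two claims.

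**Claim 2.** *If the loop covers $\mathcal E$, some estimator of $s(t_0)$ from past measurements has rms error $O(\rho^{5/2})$.*

*Proof.* Let $\tilde w_E=\kappa*w_E$. By (3), the difference $h_jx_E(t)/c_j-\tilde w_E(t-j)$ has two sources. The part of $\kappa$ to the left of $-j$ contributes variance at most $\lambda\eta$, by (1). The auxiliary noise contributes at most $32\eta\lambda N^2$, by (2) and (3). The difference therefore has rms $O(\mu)$.

Let $t_1=\lfloor t_0\rfloor-D$. For each $E$ and each integer $y<t_1$, choose $j\in E$ with $y+j\in X$ and set
$$\hat w_E(t)=z_{E,j}(t+j)/c_j,\qquad t\in[y,y+1).$$
This uses only measurements taken before $t_0$. Different values of $y$ use different channels or disjoint time intervals. Thus $\hat w_E-\tilde w_E$ is a process of rms $O(\mu)$ plus white noise of intensity at most $\mu$.

Let $e_1$ equal $e$ before $t_1$ and zero afterwards. Since $\int e_1\le1/\mu$ and $\|e_1\|^2\le1/(2\mu)$, the integral $\int e_1(\hat w_E-\tilde w_E)$ has rms $O(1)$. Moreover,
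$$\int e_1\tilde w_E=\int e_2w_E,\qquad e_2(t)=\int\kappa(\tau)e_1(t+\tau)\,d\tau .$$
The function $e_1$ has values in $[0,1]$ and total variation at most two, so $\|e_1(\cdot+\tau)-e_1\|^2\le2|\tau|$. By (1), $\|e_2-e_1\|\le\sqrt2$. Also $\|e-e_1\|^2\le D+1$. Hence $\int e_1\hat w_E$ estimates $\int ew_E$ with rms error $O(\sqrt D)$.

Up to an auxiliary term of rms $O(1)$, we have $\rho^2r(t_0)=\rho\sum_E\int ew_E$. We can therefore estimate $\rho^2r(t_0)$ with rms error $O(\rho|\mathcal E|\sqrt D)=O(\rho^{5/2})$.

Finally, covering provides an $x\in X$ with $t_0-D-1\le x\le t_0-1$. The process $s+\rho^2r$ is a stationary Ornstein–Uhlenbeck process with noise intensity $O(\rho^3)$. Its increments over times at most $D+1$ have variance $O(\rho^4)$. So $\int_x^{x+1}z_0\,dt$ estimates $s(t_0)+\rho^2r(t_0)$ with rms error $O(\rho^2)$. Subtracting the two estimates proves the claim. ∎

**Claim 3.** *Let $\Theta=\int_{\mathcal B}e^2$. The optimal estimate of $s(t_0)$ has error variance at least $\Theta/(1+O(1/\rho))$.*

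*Proof.* Assume $\Theta>0$. We construct a deterministic input that moves $s$ but barely affects the measurements, and apply the linear Gaussian case of the van Trees argument [13].

Let $\bar w_0=e$ on $\mathcal B$ and zero elsewhere. In each blind window $I$, let $m_I=\int_I\bar w_0$ and choose a blind spot $t_I$, for some set $E_I$, whose centered unit interval lies in $I$. Set $\bar w_{E_I}=-m_I/\rho$ on that interval. The inputs $\bar w_E$ vanish otherwise. By Cauchy–Schwarz,
$$\sum_Im_I^2\le W\Theta,\qquad\sum_E\|\bar w_E\|^2\le W\Theta/\rho^2\le\Theta/\rho .$$

Let $\bar\phi$ be the response of (4) to these inputs, and let $\bar z=\gamma H\bar\phi$. We bound $\int_{-\infty}^{t_0}\bar z^\top R^{-1}\bar z\,dt$ one channel at a time.

*Channel $z_0$.* The signal $\bar s+\rho^2\bar r$ is driven by $\bar w_0+\rho\sum_E\bar w_E$, which has integral zero on each window. The primitive $\Psi$ of this input satisfies $|\Psi|\le m_I$ on each blind window $I$ and vanishes elsewhere. Thus $\|\Psi\|^2\le W^2\Theta$. The transfer function from $\Psi$ to the signal is $\zeta/(\zeta+\mu)$, which has modulus at most one on the imaginary axis. This channel contributes at most $W^2\Theta/\rho^3\le\Theta/\rho$.

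*Channels $z_{E,j}$.* If $t\in U$ and $\bar w_E(t')\ne0$, the definition of a blind spot gives $|t-t'-j|\ge1/2$ for $j\in E$. Only the tails of $\kappa$ contribute at such $t$, and $\gamma=0$ almost everywhere outside $U$. By (1) and Young's inequality, $\|\gamma h_j\bar x_E\|\le4\eta\|\bar w_E\|$. Together these channels contribute at most $16D\eta^2\mu^{-1}\Theta/\rho=O(\Theta/\rho)$.

*Channel $z_*$.* By (2) and (4), $\|\bar\phi\|^2\le3\Theta/\mu^2$. This channel contributes at most $3\eta^2\Theta/\mu^2=O(\Theta/\rho)$.

Now define
$$\chi=\int_{-\infty}^{t_0}\Big(\bar w_0w_0+\sum_E\bar w_Ew_E-\bar z^\top R^{-1}\nu\Big)dt .$$
The bounds above give $\operatorname{Var}\chi\le(1+O(1/\rho))\Theta$. Since $\mathbb E[\chi\phi(t)]=\bar\phi(t)$, the covariance of $\chi$ with the integral of $z$ over any interval before $t_0$ is $\int(\gamma H\bar\phi-\bar z)\,dt=0$. The optimal estimate $\hat s$ is linear in these measurements, so
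$$\mathbb E[\chi\,(s(t_0)-\hat s)]=\bar s(t_0)=\Theta .$$
By Cauchy–Schwarz, the error variance is at least $\Theta^2/\operatorname{Var}\chi$. ∎

## Appendix II: Proof of Lemma 2

We first build the covering loop, and then show how to read a word from a clear window.

**Claim 4.** *Part (a) holds.*

*Proof.* Let $(b_l)_{l\in\mathbb Z}$ be a periodic word obeying the rules.

In the river, the set $X=\{lP,\ lP+o_{b_l}:l\in\mathbb Z\}$ passes the test at every multiple of $P$. Its consecutive points are at least 100 apart. For each $x\in X$, cross $S_1$ at height $1/2$ with $u=(-1,0)$ during $[x-\frac12,x+\frac32]$. Then $\gamma_1=1$ on $[x,x+1]$. Return through the points
$$(\ell+\tfrac12,\tfrac12),\quad(\ell+\tfrac12,47.5),\quad(-\tfrac12,47.5),\quad(-\tfrac12,\tfrac12).$$
The return route has no drift and has length $96+\ell\le98$, so a suitable constant speed meets the next crossing. By (5), the loop covers $\mathcal E_1$.

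In the corridor, assign the slots $lP+\Xi_i$ to target $i$. For $i<j$, assign the triple $lP+o^{ij}_\beta+\{-1,0,1\}$ to $i$ if $b_l=\beta$, and to $j$ otherwise. The slots of target $i$ pass test $i$ at every multiple of $P$.

If slot $y$ belongs to $i$, the agent rests at the center of $S_i$ during $[\Lambda y,\Lambda(y+1)]$. Slots of different targets are never adjacent, and one free slot suffices to travel between any two centers. Let $X_i$ consist of the integers $x$ for which slot $\lfloor x/\Lambda\rfloor$ belongs to $i$. By (5), $X_i$ meets every integer translate of every set in $\mathcal E_i$. ∎

Now consider an arbitrary loop. Let $U_i$ be the set of times spent in the interior of $S_i$, and let
$$Y_i=\{y\in\mathbb Z:\ U_i\text{ meets }(\Lambda y-1,\Lambda y+1)\}.$$
In the corridor, times in $U_i$ and $U_j$ are at least three apart for $i\ne j$. The sets $Y_i$ are therefore disjoint. The river has a similar exclusion property.

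**Claim 5.** *In the river, two times of $U_1$ differ by at most 2 or at least 92. Hence two points of $Y_1$ differ by at most 3 or more than 90.*

*Proof.* If the agent reaches height 47 between the two times, they differ by at least 92, since the vertical speed is at most one. Otherwise, the horizontal coordinate increases at rate at least $v-1$ almost everywhere while it lies in $(0,\ell)$. Its truncation to $[0,\ell]$ is then nondecreasing. It lies in $(0,\ell)$ at both times and hence in between, so the times differ by at most $\ell/(v-1)=2$. ∎

Fix a clear window. In the corridor, let $i<j$ be two targets for which it is not blind, and write $o=o^{ij}$. In the river, let $i=j=1$.

**Claim 6.** *Suppose $Y_i$ passes test $i$ at $y$, $Y_j$ passes test $j$ at $y'$, and $|y'-y|\le(q+1)P$. Then $y'-y$ is within $\sigma$ of $P\mathbb Z$.*

*Proof.* In the corridor, suppose not. Claim 1 gives $\xi\in\Xi_i$ and $\xi'\in\Xi_j$ such that $y+\xi$ and $y'+\xi'$ differ by $kP$ with $|k|\le q+1$. By (T1), the larger of these two points lies in both $Y_i$ and $Y_j$, which is impossible.

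In the river, we may assume $y\le y'$. By (T1) and the first group of rules, $Y_1$ contains $y+kP$ for $0\le k\le q+1$, and a point $y+kP+o_\beta$ for each $0\le k\le q$. These points are spaced at most 150 apart. Thus $y'\in Y_1$ is within 75 of one of them, and within 3 by Claim 5.

Suppose that point is $y+kP+o_\beta$. The test at $y'$ provides a point $y'+o_{\beta'}\in Y_1$. Since $200\le o_\beta+o_{\beta'}\le240$, its distance from $y+(k+1)P\in Y_1$ is between 7 and 53. This contradicts Claim 5. ∎

**Claim 7.** *Parts (b) and (c) hold.*

*Proof.* The time $\Lambda y$ is a blind spot of target $i$ for $E$ exactly when $Y_i$ misses $y+E/\Lambda$. The clear window thus provides at least $4Ph-2$ consecutive integers $y$ at which both sides of (5) hold, for $Y_i$ and for $Y_j$.

Choose a point $y_0$ at which test $i$ is passed, between $P$ and $2P$ after the start of this range. Recursively choose $y'_l$, passing test $j$, within $P/2$ of $y_l$. Then choose $y_{l+1}$, passing test $i$, within $P/2$ of $y'_l+P$. By Claim 6, both distances are at most $\sigma$. Each step advances by a positive amount less than $2P$, so the range suffices for $0\le l<h$.

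We have
$$|y'_{l+k}-y_l-kP|\le\sigma\qquad(0\le k\le q,\ l+k<h). \tag{8}$$
Indeed, consecutive differences of the $y'_l$ are within $2\sigma$ of $P$. Induction on $k$ first bounds the left side by $3\sigma$. Claim 6 and $P>4\sigma$ then improve this to $\sigma$.

Define the letters as follows. In the river, choose $b_l$ with $y'_l+o_{b_l}\in Y_1$. In the corridor, use (T3) to choose $b_l$ such that the triples of the other two letters at $y'_l$ lie in $Y_j$. In the range of (8),
$$y_l+kP+o_\beta\in Y_i\iff\beta=b_{l+k}. \tag{9}$$
To see this, suppose the left side holds with $\beta\ne b_{l+k}$. In the river, (8) gives two points of $Y_1$ at distance between 7 and 23. In the corridor, (8) places the point in a triple contained in $Y_j$. Both are impossible. The converse follows because the first group of rules makes the left side true for some $\beta$.

By (T2) and (9), the word $b_0\dots b_{h-1}$ obeys the rules. It therefore contains a walk with $L$ edges.

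For each of the $d$ distinct vertices of this walk, choose a position $l$ of a preceding $\#$, and call $\Lambda y_l$ its *marker time*. We show that the marker times are at least one apart modulo $T$. For two chosen positions $l,l'$, pick $1\le k\le n$ with $\beta=b_{l+k}\ne b_{l'+k}$. Suppose their marker times were less than one apart modulo $T$.

- In the river, (9) and periodicity would give two times of $U_1$ at distance between 7 and 23.
- In the corridor, $y_l+kP+o_\beta\in Y_i$ and $y_{l'}+kP+o_\beta\in Y_j$. Periodicity would give times of $U_i$ and $U_j$ less than three apart.

Both are impossible, so $T\ge d$.

A visit begins within $2\Lambda P$ of each marker time. In the river this follows from $y_l\in Y_1$ and Claim 5. In the corridor, (T1) at $y_l$ and $y'_l$ places the agent in both $S_i$ and $S_j$ within that distance. Modulo $T$, one visit can serve at most $4\Lambda P+1$ marker times. This proves (b) with $C_1=4\Lambda P+1$.

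For (c), the points $y_0+o_{b_0}$ and $y_0+P$ of $Y_1$ are between 130 and 150 apart. By Claim 5, every point of $Y_1$ between them is within 3 of one of them. The loop therefore has a switching segment longer than 120. However, any point of $S_1$ can be reached from any other in less than 110 time units, by leaving downstream, crossing the bridge, and entering upstream. This segment is not time-optimal. ∎

## Appendix III: Proof of Proposition 2

Combine the targets into one block-diagonal system. Let $\Omega$ be the periodic covariance of the given loop, and let $\Phi(t,s)$ be the transition matrix of $\bar A=A-\Omega G$. Since $\dot\Omega=\bar A\Omega+\Omega\bar A^\top+Q+\Omega G\Omega$,
$$\Omega(t)\succeq\int_{t-T_1}^t\Phi(t,s)Q\Phi(t,s)^\top ds. \tag{10}$$

Let $\Omega^s$ solve the Riccati equation along the same loop with $\Omega^s(s)=\Sigma$. The difference $V=\Omega^s-\Omega$ obeys $\dot V=\bar AV+V\bar A^\top-VGV$, and $V(s)\preceq\Sigma\preceq cQ$. Hence
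$$\Omega^s(t)\preceq\Omega(t)+c\,\Phi(t,s)Q\Phi(t,s)^\top .$$
Integrate the trace over $t\in[s,s+T_1]$ and average $s$ over one period. By periodicity and (10), the average is at most $(T_1+c)J$. Choose an $s$ for which the integral is at most this value.

Follow the given loop during $[s,s+T_1]$, return to $a(s)$ within time $\Delta$, and repeat. The periodic covariance of the new loop never exceeds $\Sigma$. By monotonicity in the initial covariance, its cost is at most
$$\frac{(T_1+c)J+\Delta J_0}{T_1}\le J+\frac{c+\Delta}{T_1}J_0 .$$
Dividing by $J_0$ gives the stated bound on the gain. ∎
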